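# The cost of noise in learning item prices

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller learns fixed item prices for $n$ unit-demand buyers and $m$ items from samples in which every value may be off by $\epsilon$. Suppose that revenue is normalized to $[0,1]$ and that each pair of a buyer's values has density at most $\kappa$. Vitercik and Yan showed that empirical revenue maximization then loses $O(nm^2\kappa\epsilon)$ as the sample grows. We determine the optimal loss, up to absolute constants, for all $\epsilon>0$, all $n,m\ge6$, and all $\kappa$ above a constant times $\min\{n,m\}^2$, which is the smallest order the normalization permits.

For correlated buyers, their bound, capped at $1$, cannot be improved. This holds even if the noise is plain rounding and the learner may return any dominant-strategy truthful, individually rational mechanism. For independent buyers, the optimal loss of a learner that returns item prices is
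$$\Theta\Big(\min\Big\{1,\ \sqrt{nm\kappa\epsilon},\ \big(nm+n^{2/3}m^{4/3}\big)\kappa\epsilon\Big\}\Big).$$
One algorithm attains both rates. Empirical revenue maximization does not: when $m\ge3n$, it can lose $\Omega(\min\{1,m^2\kappa\epsilon\})$ with independent buyers.

## 1 Introduction

Recorded bids are rounded, estimated and occasionally misreported. Vitercik and Yan [16] asked how much revenue such errors cost a seller who learns a mechanism from data. For second-price auctions and single-priced lotteries, they proved that empirical revenue maximization (ERM) has the optimal dependence on the size $\epsilon$ of the errors.

Their third class is item pricing, in which unit-demand buyers arrive in order and choose among the unsold items. Here a small error can change one buyer's choice, and with it the options of every later buyer. Under a density bound $\kappa$, they show that ERM on $L$ samples loses $\tilde O(nm^2\kappa\epsilon+nm^2/\sqrt L)$. The factor $nm^2$ comes from a union bound over buyers and pairs of items. They also show that ERM is unstable without such an assumption, but they give no lower bound for other algorithms. This leaves open whether the factor $nm^2$, or even the density bound, is needed.

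### 1.1 Main contributions and overview of techniques

The *cost of noise* for a family of distributions is the smallest worst-case expected loss that a learner of item prices can approach with arbitrarily many noisy samples. Section 2 gives the formal model.

**Theorem 1.1.** *There is an absolute constant $C_0$ such that the following holds. Let $n,m\ge6$, $\kappa\ge C_0\min\{n,m\}^2$, $\epsilon>0$ and $\rho=nm\kappa\epsilon$. For normalized distributions with $\kappa$-bounded pairwise densities, the cost of noise is*

1. *$\Theta(\min\{1,m\rho\})$ if buyers may be correlated;*
2. *$\Theta(\Psi)$ if buyers are independent, where $\Psi=\min\{1,\sqrt\rho,(1+m/n)^{1/3}\rho\}$.*

In both parts, one buyer's values for different items may be correlated. The table compares the bounds, each of which is capped at $1$.

| Buyers | ERM bound of [16] | Our upper bound | Lower bound for every $L$ |
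|---|---|---|---|
| Correlated | $\tilde O(m\rho+nm^2/\sqrt L)$ | $O(m\rho)+\tilde O(\sqrt{nm/L})$ | $\Omega(m\rho)$ |
| Independent | $\tilde O(m\rho+nm^2/\sqrt L)$ | $O(\Psi)+\tilde O(\sqrt{nm/L})$ | $\Omega(\Psi)$ |

Letting $\kappa$ grow shows that the density bound cannot simply be dropped. Without it, rounding to *any* precision costs every learner of item prices a constant, already with six independent buyers and six items. The choice of algorithm also matters. With six independent buyers and $\kappa\epsilon=m^{-2}$, ERM can lose a constant (Proposition 4.8), while the optimal loss is $\Theta(m^{-2/3})$.

The exponent $4/3$ comes from a trade-off. The seller can make a buyer resolve near-ties in favor of expensive items by adding graded surcharges to cheaper ones. With $K$ grades, the remaining near-ties cost $O(m^2\kappa\epsilon/K^2)$. The surcharges also change what is left for later buyers, which costs $O(Knm\kappa\epsilon)$. The two terms balance at $K=(m/n)^{1/3}$.

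To show that every learner faces this trade-off, we build a market in which the outcome of a near-tie tells later buyers, through the unsold items, what an earlier buyer bought. This earns revenue only while certain price differences stay in a narrow window. Prices confined to that window must resolve many other near-ties badly.

### 1.2 Related research

**Learning from perturbed distributions:** The closest work is [16], which builds on the dispersion framework of Balcan, Dick and Vitercik [3]. Cai and Daskalakis [6] and Guo, Jordan and Zampetakis [11] study errors in Kolmogorov distance, for independent items and for a single item respectively. Brustle, Cai and Daskalakis [5] handle Prokhorov distance for independent buyers without any density bound, but they return approximately Bayesian truthful mechanisms. Our results show that such a guarantee is impossible within the class of fixed item prices.

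**Ties under posted prices:** Cohen-Addad et al. [9] and Hsu et al. [12] study how ties affect welfare. Teng and Wang [15] learn static prices for welfare from exact samples, assuming large supply and no ties. We quantify the revenue lost to near-ties that the data cannot resolve.

**Techniques we borrow:** Tilting prices toward expensive options is a standard device, usually credited to Nisan [2, 8]; see [4] for a recent version that discounts by rank. Our addition is to limit the number of grades and control their effect on later buyers. Optimizing a worst case over perturbations is standard in robust optimization. Lemma 4.1 is Myerson's argument [14] applied along one direction, in the spirit of [7]. Lemma 4.7 adapts a counting argument from monotonicity testing [1, 10].

## 2 Notation

There is one copy of each of $m\ge2$ items, and $h=\min\{n,m\}$. Buyer $i$ has value $v_{ij}\ge0$ and faces price $r_{ij}\ge0$ for item $j$. Option $0$, buying nothing, has value and price zero. Buyers arrive in the order $1,\dots,n$. Each takes an available option of largest utility $v_{ij}-r_{ij}$, with ties broken by a fixed order. The revenue is $\mathrm{rev}_r(v)$, and its mean under $\mathcal D$ is $R_{\mathcal D}(r)$. The *loss* of a mechanism is $\sup_rR_{\mathcal D}(r)$ minus its expected revenue.

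As in [16], revenue is at most $1$ for all prices. Equivalently, every matching of buyers to items has total value at most $1$. Let $\mathcal C_\kappa$ contain the distributions normalized in this way under which $(v_{ij},v_{ij'})$ has density at most $\kappa$ for all $i$ and all $j\ne j'$. This is the hypothesis of [16, Lemma 3.15]. Let $\mathcal I_\kappa\subseteq\mathcal C_\kappa$ contain those with independent buyers.

These families are empty unless $\kappa\ge h^2/16$. Indeed, the matchings $i\mapsto i$ and $i\mapsto i+1\pmod m$ on the first $h$ buyers show that $\mathbb E[v_{ii}+v_{i,i+1}]\le2/h$ for some $i$. By Markov's inequality, this pair lies with probability at least $1/2$ in a triangle of area $8/h^2$.

An adversary sees independent samples $v^{(1)},\dots,v^{(L)}$ from $\mathcal D$ and reports vectors $w^{(t)}$ with $v^{(t)}-\epsilon\le w^{(t)}\le v^{(t)}$ coordinatewise. One such adversary is *rounding*, which rounds each value down to a multiple of $\epsilon$. Learners may be randomized. Empirical objectives are maximized to within $1/L$.

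We keep $\rho$ and $\Psi$ from Theorem 1.1. When $\rho\le1$,
$$\Psi=K^*\rho,\qquad\text{where } K^*=\min\{\rho^{-1/2},(1+m/n)^{1/3}\}\ge1 .$$

We use one external result.

**Fact 2.1** ([13]; see [16, Equation (13)]). *For every normalized $\mathcal D$,*
$$\mathbb E\sup_r\Big|\frac1L\sum_t\mathrm{rev}_r(v^{(t)})-R_{\mathcal D}(r)\Big|=O\Big(\sqrt{nm\log(nm)/L}\Big).$$

## 3 Learning with a pessimistic objective

*Pessimistic ERM* returns prices $\hat r$ that maximize
$$\frac1L\sum_t\ \min_{w^{(t)}\le v'\le w^{(t)}+\epsilon}\mathrm{rev}_r(v').$$
It does not need to know $\kappa$ or whether buyers are independent. We make no claim about its running time.

**Theorem 3.1.** *For all $n\ge1$ and $m\ge2$, the expected loss of pessimistic ERM is $O(\sqrt{nm\log(nm)/L})$ plus a term that is $O(\min\{1,m\rho\})$ on $\mathcal C_\kappa$ and $O(\Psi)$ on $\mathcal I_\kappa$.*

*Proof.* Let $R^\epsilon(r)=\mathbb E\min_{\|v'-v\|_\infty\le\epsilon}\mathrm{rev}_r(v')$. The box $[w^{(t)},w^{(t)}+\epsilon]$ contains $v^{(t)}$ and lies within distance $\epsilon$ of it. So for every fixed $r'$,
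$$\mathbb E\,\frac1L\sum_t\mathrm{rev}_{\hat r}(v^{(t)})\ge R^\epsilon(r')-\frac1L.$$
By Fact 2.1, it suffices to find for each $r$ some $r'$ such that $R_{\mathcal D}(r)-R^\epsilon(r')$ is at most the stated term.

On $\mathcal C_\kappa$, take $r'=r$. No choice changes unless some buyer's utilities for two options are within $2\epsilon$. Values lie in $[0,1]$, so this has probability at most $n\binom{m+1}2\cdot4\kappa\epsilon=O(m\rho)$.

On $\mathcal I_\kappa$, we use the following lemma.

**Lemma 3.2.** *For every $\mathcal D\in\mathcal I_\kappa$, every $r$ and every integer $K\ge1$, there is $r'$ with*
$$R_{\mathcal D}(r)-R^\epsilon(r')\le72K\rho+\min\{1/K,\ 2m^2\kappa\epsilon/K^2\}.$$

*Proof of Lemma 3.2.* Write $U_{ij}=v_{ij}-r_{ij}$. Almost surely, each buyer's utilities are distinct. Let $\bar v_{ij}$ be the essential supremum of $v_{ij}$, and let $S_i=\sum_j\bar v_{ij}$. Because buyers are independent, every matching has $\bar v$-weight at most $1$. The buyer–item pairs split into $\max\{n,m\}$ matchings, so $\sum_iS_i\le\max\{n,m\}$.

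For items $j\ne j'$, integrating the density over $v_{ij'}\in[0,\bar v_{ij'}]$ bounds both $\Pr[|U_{ij}-U_{ij'}|\le\tau]$ and $\Pr[|U_{ij}|\le\tau]$ by $2\kappa\tau\bar v_{ij'}$. Use $j'=j+1\pmod m$ in the second bound. Then for every option $j$, including $0$,
$$\Pr\big[\,|U_{ij}-U_{ij'}|\le\tau\text{ for some option }j'\ne j\,\big]\le4\kappa\tau S_i.\tag{1}$$

**The new prices.** Take a matching of maximum $\bar v$-weight. Let $F$ be its set of items, and let $H_i$ be the weight of buyer $i$'s edge, or $0$ if he is unmatched. Then $\sum_iH_i\le1$. By optimality, $\bar v_{ij}\le H_i$ for all $j\notin F$.

For buyer $i$, put the items priced above $H_i$ in block $0$, and list the others by decreasing price. Cut the list after every $\lceil m/K\rceil$ items. Also divide $[0,H_i]$ into $K$ equal intervals, and cut the list wherever the interval changes. Number the pieces $1,2,\dots$ in order; there are at most $2K-1$ of them. Let $b_i(j)$ be the block of item $j$, and set
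$$r'_{ij}=r_{ij}+3\epsilon\,b_i(j).$$
If $\|v'-v\|_\infty\le\epsilon$, passing from $(v,r)$ to $(v',r')$ changes each difference of utilities by at most $\tau=6K\epsilon$.

**A bad event.** Let $J_i$ be buyer $i$'s choice under $(v,r)$. Let $N_i$ contain all options $j$, available or not, with $|U_{ij}-U_{iJ_i}|\le\tau$. Call $i$ *torn* if $|N_i|\ge2$. Let $G_i$ be the set of items bought by buyers after $i$, under $(v,r)$, when $i$ is deleted from the market.

The bad event is that $N_i$ meets $G_i\cup F\cup\{0\}$ for some torn $i$. The latter set is independent of $v_i$ and has at most $3h$ elements. By (1), the bad event has probability at most $12h\kappa\tau\sum_iS_i\le72K\rho$.

**Outside the bad event.** Fix any $v'$ within $\epsilon$ of $v$, and let $J'_i$ be the choices under $(v',r')$. We show by induction that $J_i$ is still available to buyer $i$ and that
$$0\le U_{iJ_i}-U_{iJ'_i}\le\tau.\tag{2}$$

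Consider $k<i$. By induction $J'_k\in N_k$, so $J'_k=J_k$ unless $k$ is torn. If $k$ is torn, then $J_k\notin G_k$, so deleting $k$ changes no later choice under $(v,r)$. This has two consequences:

- $J_i\in G_k\cup\{0\}$, and hence $J'_k\ne J_i$.
- Buyer $i$ passes over $J_k$ when $k$ is deleted, and hence $U_{iJ_k}\le U_{iJ_i}$.

So $J_i$ remains available and has the largest $U_{ij}$ among the available options. This gives (2).

If $J'_i\ne J_i$, then $i$ is torn, so both choices are items outside $F$. Since he prefers $J'_i$ under $(v',r')$,
$$0\le U_{iJ_i}-U_{iJ'_i}\le2\epsilon+3\epsilon\big(b_i(J_i)-b_i(J'_i)\big).$$
Thus $b_i(J'_i)\le b_i(J_i)$. His payment can fall only if the two items share a block, and then their utilities are within $2\epsilon$. That block is not block $0$, because $r_{iJ_i}\le v_{iJ_i}\le H_i$. So his payment falls by at most $H_i/K$.

At most $m^2/(2K)$ pairs share a nonzero block, and each pair has utilities within $2\epsilon$ with probability at most $4\kappa\epsilon$. The expected fall is therefore at most $(H_i/K)\min\{1,2m^2\kappa\epsilon/K\}$. Summing over $i$ proves the lemma. $\square$

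To finish the theorem we may assume $\rho\le1$. Take $K=\lceil K^*\rceil$. Either $K^2\ge1/\rho$ or $K^3\ge m/n$, so the minimum in Lemma 3.2 is at most $2K\rho$. The total is $O(\Psi)$. $\square$

## 4 Lower bounds

### 4.1 Building blocks

We fix a sufficiently small absolute constant $\beta$, then a sufficiently small $\gamma\le\beta$, then a sufficiently large $C_0$. Constants hidden in $O(\cdot)$ do not depend on these three. Let $W=1/20$ and $\eta=\beta/h$. Throughout this section, $\kappa\ge C_0h^2$.

For an integer $k$, data rounded to multiples of $\epsilon/k$ determine the data rounded to multiples of $\epsilon$. At the cost of a factor $2$, we may therefore assume $m\rho\le1$ in Section 4.2 and $\rho\le1$ in Section 4.3. In both cases,
$$\epsilon\le K^*\epsilon\le\frac1{nm\kappa}\le\gamma\eta.\tag{3}$$

Each construction comes with *target prices* $q$. Unspecified target prices equal $1$. Unspecified values are *background* values, uniform on $[0,\eta]$. All random draws are independent unless stated otherwise. If buyer $i$ *owns* item $j$, then $q_{ij}=2\eta$, and when he is *quiet*, $v_{ij}=2\eta+u$ with $u$ uniform on $[0,\eta]$. A quiet buyer who owns nothing has only background values.

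Let $\lambda\ge\eta$ be a multiple of $\epsilon$. For items $j,j'$, a sign $s$ and a width $\omega$, the near-tie $\mathrm{Tie}(j,j',s,\omega)$ gives buyer $i$ the values
$$v_{ij}=q_{ij}+u+\xi+s\zeta,\qquad v_{ij'}=q_{ij'}+u+\xi.$$
Here $u$, $\xi$ and $\zeta$ are uniform on $\{0,\epsilon,\dots,\lambda\}$, $[0,\epsilon/4]$ and $[0,\omega]$ respectively. At the target prices, he prefers $j$ if $s=+$ and $j'$ if $s=-$. The density of $u+\xi$ is at most $4/\lambda$, and that of the pair is at most $4/(\lambda\omega)$.

Mechanisms give each buyer at most one item. Truthfulness and individual rationality are required at every bid profile, in expectation over the mechanism's randomness. Once the other values are fixed, a buyer in such a mechanism chooses from a menu and obtains nonnegative utility.

**Lemma 4.1.** *Fix such a menu, a vector $y$ and a set $T$ of items. Let $v=y+u\mathbf 1_T$, where $u$ is uniform on $[0,\ell]$ or on an equally spaced grid from $0$ to $\ell$. Define virtual values $\phi=v-(\ell-u)\mathbf 1_T$, with $\phi_0=0$. If $J$ is the option received and $U(u)$ is the buyer's utility, then*
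$$\mathbb E[\text{payment}]\le\mathbb E[\phi_J]-U(0)\le\mathbb E[\phi_J].$$

*Proof.* Let $x(u)=\Pr[J\in T\mid u]$. Type $u'$ may copy type $u$, so $U(u')\ge U(u)+(u'-u)x(u)$. Summing or integrating gives $\mathbb EU\ge U(0)+\mathbb E[(\ell-u)x(u)]$. Payment is value minus utility. $\square$

A quiet owner has virtual value $\eta+2u$ for his item. This is at least every background value, and its mean equals the target price. For a buyer with only background values we take $\phi=v$.

### 4.2 Correlated buyers

**Theorem 4.2.** *Let $n\ge2$, $m\ge6$ and $\kappa\ge C_0h^2$. Suppose a learner receives any number of rounded samples and returns a dominant-strategy truthful, individually rational mechanism. Then its expected loss is $\Omega(\min\{1,m\rho\})$ for some $\mathcal D\in\mathcal C_\kappa$.*

*Proof.* Each buyer $i\le h$ owns item $i$. Take disjoint sets $A,B$ of $\lfloor m/2\rfloor$ items. Let $\lambda$ be the least multiple of $\epsilon$ that is at least $\beta$. Let $\omega=\epsilon/1000$ and $\alpha=\gamma m\rho$.

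The distribution depends on a parameter $\theta$, drawn once and uniformly from $[0,\epsilon/4]$. For $a\in A$ and $b\in B$, except on a buyer's own item, set
$$q_{ia}=2\lambda,\quad q_{ib}=2\lambda+\theta\quad(i<n),\qquad q_{na}=W,\quad q_{nb}=2W.$$

With probability $1-\alpha$, all buyers are quiet. Otherwise the market is *active*. Draw uniformly a buyer $i<n$, items $a\in A\setminus\{i,n\}$ and $b\in B\setminus\{i,n\}$, and a sign $s$. Buyer $i$ has $\mathrm{Tie}(a,b,s,\omega)$. Buyer $n$ values each of $a,b$ at a background value plus $2W$ if $s=+$, or plus $W$ if $s=-$. All other values are background values.

Every matching has value at most $2W+O(\beta)\le1$. There are at least $m/7$ choices for each of $a$ and $b$, so every pairwise density is at most
$$\frac4{\eta^2}+\frac{49\alpha}{(n-1)m^2}\cdot\frac4{\lambda\omega}=\frac{4h^2}{\beta^2}+O(\gamma/\beta)\,\kappa\le\kappa.$$
The rounded values do not depend on $\theta$. We may therefore fix the learner's mechanism and average over $\theta$.

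In the quiet market, $q$ earns $2h\eta$. The owners' matching covers all buyers or all items, so it maximizes virtual welfare. By Lemma 4.1, no mechanism earns more.

In the active market under $q$, buyer $n$ pays $2W$ for $b$ when $s=+$, and $W$ for $a$ when $s=-$. So $q$ earns at least $1.5W$.

Now consider the learner's mechanism, and fix $i,a,b$. Buyer $i$ has the same values at $(+,\xi,\theta)$ as at $(-,\xi+2\zeta,\theta-2\zeta)$. The pair $(\xi,\theta)$ is uniform on a square of side $\epsilon/4$. So the two signs can be coupled to give buyer $n$ the same menu, except with probability at most $16\omega/\epsilon=0.016$.

On a common menu, let $p_+$ and $p_-$ be his payments under the two signs. Let $x$ be the probability that he receives $a$ or $b$ when $s=-$. Individual rationality and truthfulness give
$$p_-\le Wx+\eta,\qquad 2W+\eta-p_+\ge2Wx-p_-.$$
Hence $p_++p_-\le2W+3\eta$. On different menus, the sum is at most $3W+2\eta$. The other buyers pay $O(\beta)$ in total. The mechanism thus earns at most $1.01W+O(\beta)$ in the active market, and its average loss is at least $\alpha W/4$. $\square$

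### 4.3 Independent buyers

A near-tie can no longer reveal another buyer's value directly. It can still reveal which item an earlier buyer took.

**Theorem 4.3.** *Let $n,m\ge6$ and $\kappa\ge C_0h^2$. Suppose a learner receives any number of rounded samples and returns item prices. Then its expected loss is $\Omega(\Psi)$ for some $\mathcal D\in\mathcal I_\kappa$.*

*Proof.* Let $M=\lfloor K^*\rfloor$ if $K^*\ge100$, and let $M=1$ otherwise. Set
$$\omega=\frac{M\epsilon}{1000},\qquad\alpha=\gamma^2M\rho,\qquad\mu=\begin{cases}\gamma M^2\rho&\text{if }M>1,\\0&\text{if }M=1.\end{cases}$$
Then $\alpha\le\gamma^2$ and $\mu\le\gamma$. If $M>1$, then $n<m$ and $M^3\le2m/n$. It suffices to prove a loss of $\Omega(\alpha)$.

**Buyers and items.** Three items are named $c,d,e$, and the rest are *ordinary*. Buyers $2,\dots,n-2$ are *middle* buyers. The last $h-3$ of them own distinct ordinary items. The last $\lfloor(h-3)/3\rfloor$ of them are *relays*. The relays' items form a set $A$, with $|A|\ge h/8$.

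Some middle buyers are *scouts*, and $g$ denotes their number.

- If $n\le2m$, buyer $2$ is the only scout, and $\lambda$ is the least multiple of $\epsilon$ that is at least $\beta$.
- If $n>2m$, the scouts are the $n-m$ middle buyers who own nothing, and $\lambda$ is the least multiple of $\epsilon$ that is at least $\eta$.

In both cases, $g|A|\lambda\ge\beta n/16$.

If $M=1$, let $B$ contain the ordinary items owned by neither a relay nor a scout. If $M>1$, let $B$ contain $M\lfloor(m-n)/M\rfloor$ unowned ordinary items. In both cases, $|B|\ge m/6$. Split $B$ into equal *levels* $B_0,\dots,B_{M-1}$. Let $\Delta$ be the least multiple of $\epsilon$ that is at least $\beta/M$. By (3), $\Delta\le2\beta/M$.

The hidden parameters are $\theta_j$ for $j\in B$, drawn once and uniformly from $[0,\epsilon/4]$. A scout $i$ has target prices
$$q_{ic}=q_{id}=2W,\qquad q_{ia}=2\lambda\quad(a\in A),\qquad q_{ij}=2\lambda+k\Delta+\theta_j\quad(j\in B_k).$$

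**Values.** In the table, each buyer draws his own $u,u'$ uniformly from $[0,\eta]$ and $z$ uniformly from $[0,\beta\eta]$.

| Buyer | Values | Target prices |
|---|---|---|
| $1$ | $7W+u$ for the item he wants: $c$ (case C) or $d$ (case D), with equal probability | $7W$ on $c$ and $d$ |
| Relay owning $a$ | $2\eta+u$ for $a$, and $2W+u-z$ for $e$ | $2\eta$ on $a$, $2W$ on $e$ |
| $n-1$ | $4W+u$ for $e$, and $5W+u-z$ for $d$ | $4W$ on $e$, $5W$ on $d$ |
| $n$ | $2W+u$ for $c$, and $2W+u'$ for $d$ | $2W$ on $c$ and $d$ |

Each scout independently does one of three things.

- With probability $\alpha/g$ he *signals*. He draws $a\in A$, $j\in B$ and a sign $s$ uniformly, and has $\mathrm{Tie}(a,j,s,\omega)$. He also has a value uniform on $[2W+3\lambda,2W+4\lambda]$ for $c$ if $s=+$, or for $d$ if $s=-$.
- With probability $\mu$ he *compares*. He draws levels $k>k'$ with probability $(k-k')^{-2}/\Lambda$, where the normalizer satisfies $M-1\le\Lambda\le2M$. He draws $j\in B_k$ and $j'\in B_{k'}$ uniformly, and has $\mathrm{Tie}(j,j',+,\epsilon/16)$.
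- Otherwise he is quiet.

The remaining middle buyers are always quiet.

**Validity.** Call the coefficient of $W$ in a value its *weight*, so that values defined without $W$ have weight $0$. The *score* $\sigma$ of an allocation is its total weight minus $13$. The rest of each value is $O(\eta)$, or $O(\beta)$ for a lone scout. At most $h$ items are allocated, so every allocation has value
$$(13+\sigma)W\pm O(\beta).\tag{4}$$
The total weight is at most $7+5+4$, so the distribution is normalized.

Given a buyer's discrete choices above, each pair of his values other than a near-tie has density at most $1/(\beta\eta^2)\le\kappa/2$. Signals and comparisons add to the density of any one pair at most
$$\frac{\alpha}{g|A||B|}\cdot\frac4{\lambda\omega}=O(\gamma^2/\beta)\,\kappa
\qquad\text{and}\qquad
\frac{\mu}{\Lambda}\cdot\frac{M^2}{|B|^2}\cdot\frac{64}{\lambda\epsilon}=O(\gamma/\beta)\,\kappa$$
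respectively. The second term arises only for $M>1$, and its bound uses $M^3\le2m/n$. So the distribution lies in $\mathcal I_\kappa$ for every $\theta$.

A value involving $\theta_j$ is a multiple of $\epsilon$ that does not depend on $\theta$, plus a number in $[0,9\epsilon/16]$. Rounding therefore erases $\theta$, and we may fix the learner's prices $r$. The *shortfall* on an event is the conditional mean of $\mathrm{rev}_q-\mathrm{rev}_r$, averaged also over $\theta$. We bound it through four lemmas.

The *inner run* is the run at prices $r$ of the middle buyers alone, with $c$ and $d$ removed.

**Lemma 4.4.** *At any prices $r$:*

1. *The score is at most $1$ in case C and at most $0$ in case D.*
2. *If the score is $1$ in case C, a relay buys $e$ in the inner run.*
3. *If a relay buys $e$ in the inner run and no scout signals with sign $+$, the score is at most $-2$ in case D.*
4. *If no scout signals and the score is $0$, then buyer $1$ buys the item he wants, buyer $n-1$ buys $e$, and buyer $n$ buys the remaining item of $\{c,d\}$.*

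*Proof.* Call a run *sound* if buyer $1$ buys the item he wants and the other item of $\{c,d\}$ goes to a buyer with positive weight for it. An unsound run has total weight at most $2+5+4$ or $7+4$, so its score is at most $-2$.

Consider a sound run. If buyer $n-1$ buys $d$, we are in case C, and the score is $1$ if a relay buys $e$ and $-1$ if not. Otherwise the score is $0$, $-2$ or $-4$, according as $e$ goes to buyer $n-1$, to a relay, or to neither. This proves parts 1 and 4.

In a sound run where no middle buyer buys $c$ or $d$, the middle buyers act exactly as in the inner run. This applies when the score is $1$, which gives part 2. It also applies to a sound run of case D without a $+$ signal, since then only buyer $n$ has positive weight for $c$. This gives part 3. $\square$

**Lemma 4.5.** *If all scouts are quiet, the shortfall is nonnegative. If the scout compares, it is at least $\Delta\Gamma-2\epsilon$, where*
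$$\Gamma=\mathbb E\big[(k-k')\,\mathbf 1\{\text{he strictly prefers }j'\text{ to }j\text{ at prices }r\}\ \big|\ \text{he compares}\big].$$

*Proof.* Apply Lemma 4.1 to each buyer, conditioning on everything but his $u$ and letting $T$ be the items whose values contain $u$. For buyer $n$, use whichever of $u,u'$ belongs to the item that buyer $1$ does not want. Let $\Phi(r)$ be the virtual welfare of the allocation at prices $r$. Then $\mathbb E\,\mathrm{rev}_r\le\mathbb E\,\Phi(r)$, and $\Phi$ also satisfies (4).

At prices $q$, buyers $1$, $n-1$ and $n$ buy as in part 4 of Lemma 4.4. Relays and quiet owners buy their own items, and a comparing scout buys $j$. So $\mathbb E\,\mathrm{rev}_q=\mathbb E\,\Phi(q)$ if all scouts are quiet, and $\mathbb E\,\mathrm{rev}_q\ge\mathbb E\,\Phi(q)-\epsilon$ if the scout compares.

Couple cases C and D by giving buyers $2,\dots,n$ the same values in both. By Lemma 4.4, the two scores at prices $r$ either sum to at most $-1$ or are both $0$. In the first situation, $\Phi(q)-\Phi(r)$ averages at least $W/2-O(\beta)\ge M\Delta$ over the two cases.

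In the second situation, $q$ and $r$ differ only in how they assign ordinary items to middle buyers. The assignment under $q$ maximizes virtual welfare. Indeed, if $n\le m$, every middle buyer gets his ordinary item of largest virtual value. If $n>m$, every ordinary item goes to the middle buyer with the largest virtual value for it. Hence $\Phi(q)\ge\Phi(r)$.

Suppose in addition that a comparing scout strictly prefers $j'$. He is buyer $2$, so $j'$ is available and he does not buy $j$. Since $\phi_{j'}\ge\lambda\ge\eta$, the virtual value he receives is at most $\phi_{j'}$. Thus
$$\Phi(q)-\Phi(r)\ge\phi_j-\phi_{j'}\ge(k-k')\Delta-\epsilon.$$
Taking expectations proves both claims. $\square$

For a scout $i$, define $x_{ia}=r_{ia}-q_{ia}$ for $a\in A$, and $x_{ij}=r_{ij}-q_{ij}+\theta_j$ for $j\in B$. These numbers do not depend on $\theta$. Let
$$f=\Pr\big[\,|x_{ia}-x_{ij}+\theta_j|\le\omega\,\big],$$
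where the scout $i$, the items $a\in A$ and $j\in B$, and $\theta_j$ are uniform.

**Lemma 4.6.** *If exactly one scout signals, the shortfall is at least $(1-f)W/4-O(\beta)$.*

*Proof.* Couple the four combinations of sign and case by sharing all other draws. At prices $q$ they unfold as follows.

| Run | Scout buys | Later sales of $c,d,e$ | Total weight |
|---|---|---|---|
| $+$, C | $a$ | the relay owning $a$ buys $e$; buyer $n-1$ buys $d$ | 14 |
| $+$, D | $c$ | buyer $n-1$ buys $e$ | 13 |
| $-$, C | $d$ | buyer $n-1$ buys $e$ | 13 |
| $-$, D | $j$ | buyer $n-1$ buys $e$; buyer $n$ buys $c$ | 13 |

The first row fails only if $u<z$ for that relay or for buyer $n-1$, which has probability at most $\beta$. So $q$ earns at least $(13+\frac14)W-O(\beta)$.

At prices $r$, Lemma 4.4 shows that the two scores with sign $-$ sum to at most $0$, and the two with sign $+$ sum to at most $1$. If both signs produce the same inner run, all four sum to at most $0$. The reason is that a score of $1$ in either run of case C then forces a score of at most $-2$ in run $(-,\mathrm D)$.

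The inner runs differ only if the scout takes $a$ with sign $+$ and not with sign $-$. Then $u+\xi-x_{ia}$ is within $\omega$ of his utility for $j$, or of his best utility among the available options other than $a$ and $j$. The first event has probability $f$. The second has probability at most $8\omega/\lambda=O(\gamma)$ by (3), because that best utility is independent of $u+\xi$. Revenue never exceeds welfare, so by (4), $r$ earns at most $(13+f/4)W+O(\beta)$. $\square$

If $M=1$, we can now finish. The randomness of $\theta_j$ gives $f\le8\omega/\epsilon=0.008$. Exactly one scout signals with probability at least $\alpha(1-\alpha)$. Several signal with probability at most $\alpha^2$, and the shortfall is then at least $-1$. The overall shortfall is at least $\alpha(1-\alpha)W/5-\alpha^2=\Omega(\alpha)$.

If $M>1$, there is one scout, and we drop his index. We have $\mu\Delta\ge\alpha\beta/\gamma$, and (3) gives $\mu\epsilon\le\alpha\beta$. By Lemmas 4.5 and 4.6, the overall shortfall is at least
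$$\alpha\Big(\frac W4(1-f)+\frac\beta\gamma\,\Gamma-O(\beta)\Big).\tag{5}$$
This is $\Omega(\alpha)$ if $f\le1/2$. It remains to show that a larger $f$ forces a large $\Gamma$.

**Lemma 4.7.** *Let $y_0,\dots,y_{M-1}$ be real numbers, $P$ of which lie in an interval of length $\ell$. For $\delta>0$, call a pair $k'<k$ exposed if $y_{k'}-y_k\le\delta$. Then*
$$\sum_{\text{exposed }k'<k}\frac1{k-k'}\ \ge\ \frac{P-1-\ell/\delta}4.$$

*Proof.* Let $\deg(k)$ be the part of the sum coming from pairs that contain $k$. Suppose $k'<k$ is exposed. For each $t$ strictly between them, one of $(k',t)$ and $(t,k)$ is exposed, and its term is at least $1/(k-k')$. The pair $(k',k)$ itself counts toward both degrees. Hence $\deg(k')+\deg(k)>1$.

So no two indices of degree at most $1/2$ form an exposed pair. Their $y$-values are more than $\delta$ apart, and at most $1+\ell/\delta$ of them lie in the interval. At least $P-1-\ell/\delta$ indices therefore have degree above $1/2$. The sum is half the total degree. $\square$

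If $f>1/2$, then for some $a\in A$, at least half of the items $j\in B$ have $x_j\in[x_a-\omega,\ x_a+\omega+\epsilon/4]$. Choose one uniform item $j_k$ from each level, and apply Lemma 4.7 to $y_k=x_{j_k}$ with $\delta=\epsilon/16$. Here $\mathbb EP\ge M/2$ and $1+\ell/\delta=5+0.032M\le M/4$. The expected sum is thus at least $M/16$.

A comparing scout strictly prefers $j'$ exactly when $\theta_{j'}-\theta_j>x_{j'}-x_j+\zeta$. For an exposed pair the right side is at most $\epsilon/8$, so this has probability at least $1/8$. Therefore
$$\Gamma\ge\frac1{8\Lambda}\cdot\frac M{16}\ge\frac1{256}.$$
For small $\gamma$, (5) is again $\Omega(\alpha)$. Some value of $\theta$ attains at least the average, which proves Theorem 4.3. $\square$

Theorems 3.1, 4.2 and 4.3 together prove Theorem 1.1.

### 4.4 Empirical revenue maximization

The improvement for independent buyers cannot be obtained by a better analysis of ERM.

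**Proposition 4.8.** *Let $m\ge3n$ and $\kappa\ge C_0h^2$. There are a distribution in $\mathcal I_\kappa$ and an adversary for which ERM has expected loss $\Omega(\min\{1,m^2\kappa\epsilon\})$ for all sufficiently large $L$.*

*Proof.* Decrease $\epsilon$ if needed so that $m^2\kappa\epsilon\le1$. Then $\epsilon\le\gamma\eta$. Let $\mu=\gamma m^2\kappa\epsilon$. Each buyer $i$ owns item $i$, and buyers $2,\dots,n$ are always quiet. Take disjoint sets $B_0,B_1$ of $\lfloor m/3\rfloor$ unowned items. Buyer $1$ has target price $3\beta$ on $B_0$ and $4\beta$ on $B_1$. With $u$ uniform on $[0,\beta]$, he has three types.

1. With probability $1-2\mu$, he is quiet.
2. With probability $\mu$, he has $v_{1j}=q_{1j}+u$ for a uniform $j\in B_0\cup B_1$.
3. With probability $\mu$, he has $v_{1j}=4\beta+u$ and $v_{1j'}=3\beta+u+\zeta$, for uniform $j\in B_1$, $j'\in B_0$ and $\zeta\in[\epsilon/2,\epsilon]$.

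Matchings have value $O(\beta)$, and pairwise densities are at most $\eta^{-2}+O(\gamma/\beta)\kappa$. So this distribution $\mathcal D$ lies in $\mathcal I_\kappa$. The adversary subtracts $\epsilon$ from $v_{1j'}$ in type 3. Call the resulting distribution $\mathcal D'$.

Apply Lemma 4.1 along $u$. Under $\mathcal D'$, the prices $q$ give each buyer of each type his item of largest virtual value, and attain the bound of the lemma. So $q$ is optimal for each type separately.

Suppose that $|r_{1j}-q_{1j}|\ge\epsilon/4$ for some $j\in B_0\cup B_1$, and consider type 2 with this $j$. If the price is too low, then $U(0)\ge\epsilon/4$. If it is too high, then with probability at least $\epsilon/(4\beta)$ he forgoes $j$, which costs at least $\beta$ in virtual value. Either way, $R_{\mathcal D'}(r)\le R_{\mathcal D'}(q)-\mu\epsilon/(4m)$. By Fact 2.1, with probability tending to $1$, ERM sets all these prices less than $\epsilon/4$ from $q$.

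At such prices, type 3 of $\mathcal D$ strictly prefers $j'$. Lemma 4.1 then bounds the revenue on $\mathcal D$ by $R_{\mathcal D'}(q)-\mu(\beta-\epsilon)$. On the other hand, lowering buyer $1$'s target prices on $B_1$ by $\epsilon$ earns at least $R_{\mathcal D'}(q)-2\mu\epsilon$ on $\mathcal D$. The loss is at least $\mu(\beta-3\epsilon)=\Omega(\mu)$. $\square$

## 5 Conclusions

In the range of Theorem 1.1, the noise term in Vitercik and Yan's item-pricing guarantee is optimal under their assumptions. If buyers are independent and the noise is small, it improves by a factor of order $m/(1+m/n)^{1/3}$ and no more. ERM misses the improved rate when items far outnumber buyers.

**Future directions:** (1) Our constructions correlate a buyer's values across items, and we do not know the rate when all $nm$ values are independent. (2) We have not shown that the sampling term in Theorem 3.1 is optimal. (3) Theorem 4.3 concerns learners that return fixed item prices, and it does not limit mechanisms that react to earlier sales.

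## References

[1] N. Ailon, B. Chazelle, S. Comandur and D. Liu. Estimating the distance to a monotone function. *Random Structures & Algorithms*, 2007.

[2] M.-F. Balcan, A. Blum, J. Hartline and Y. Mansour. Mechanism design via machine learning. *FOCS*, 2005.

[3] M.-F. Balcan, T. Dick and E. Vitercik. Dispersion for data-driven algorithm design, online learning, and private optimization. *FOCS*, 2018.

[4] M.-F. Balcan, T. Pagare and K. Singh. Learning to price with persuasion. arXiv:2608.16699, 2026.

[5] J. Brustle, Y. Cai and C. Daskalakis. Multi-item mechanisms without item-independence: Learnability via robustness. *EC*, 2020.

[6] Y. Cai and C. Daskalakis. Learning multi-item auctions with (or without) samples. *FOCS*, 2017.

[7] Y. Cai, N. Devanur and S. M. Weinberg. A duality based unified approach to Bayesian mechanism design. *STOC*, 2016.

[8] S. Chawla, J. Hartline and R. Kleinberg. Algorithmic pricing via virtual valuations. *EC*, 2007.

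[9] V. Cohen-Addad, A. Eden, M. Feldman and A. Fiat. The invisible hand of dynamic market pricing. *EC*, 2016.

[10] F. Ergün, S. Kannan, R. Kumar, R. Rubinfeld and M. Viswanathan. Spot-checkers. *Journal of Computer and System Sciences*, 2000.

[11] W. Guo, M. Jordan and M. Zampetakis. Robust learning of optimal auctions. *NeurIPS*, 2021.

[12] J. Hsu, J. Morgenstern, R. Rogers, A. Roth and R. Vohra. Do prices coordinate markets? *STOC*, 2016.

[13] J. Morgenstern and T. Roughgarden. Learning simple auctions. *COLT*, 2016.

[14] R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.

[15] Y. Teng and Y. Wang. Learning anonymous pricing for online resource allocation. arXiv:2606.26651, 2026.

[16] E. Vitercik and T. Yan. Revenue maximization via machine learning with noisy data. *NeurIPS*, 2021.
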